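# Distributed Subspace Clustering Takes Doubly Exponential Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In $r$-Subspace $k$-Clustering, $s$ servers hold $n$ points of $\mathbb R^d$ and look for $k$ subspaces of dimension $r$ that minimize the total squared distance to the points. The extreme cases, PCA ($k=1$) and $k$-means ($r=0$), need only polynomial communication. We show that the cost of the general problem is doubly exponential.

We give a deterministic $(1+\epsilon)$-approximation protocol for arbitrary real inputs that sends $O(sk(r+1)d/\epsilon^2)+sF\log n$ words, where $F=\exp\exp\mathrm{poly}(k,r,1/\epsilon)$. Conversely, suppose a randomized constant-factor protocol sends a number of bits that is $f(k,r)$ times a fixed polynomial in $s$, $d$, $\log n$ and the bit length of the coordinates. Then $f(k,r)\ge 2^{\binom{k+r}{k}^{\Omega(1)}}$ once $k$ and $r$ exceed a constant.

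The protocol merges solutions rather than summaries of the data. It rests on a new centerpoint theorem, which also yields a Helly-type theorem for covering by $k$ subspaces.

## 1 Introduction

When a data set is spread over many servers, communication often dominates the cost of analyzing it. A basic family of tasks in this setting is $\ell_2$-error fitting. Its general form is $r$-Subspace $k$-Clustering, also called projective clustering, which contains both Principal Component Analysis (PCA) and $k$-means.

Building on Feldman et al. (2013), Balcan et al. (2014) showed that one distributed PCA step reduces any instance to dimension $O(k(r+1)/\epsilon^2)$. The reduced instance must still be solved, and they did this for $k$-means. Much sharper protocols have since been found for PCA (Boutsidis et al., 2016) and for $k$-means (Cohen-Addad et al., 2026).

For general $k$ and $r$, the known way to finish is to send coresets, and the known coresets need bounded precision. For $b$-bit integer coordinates their size is $(rb\log d)^{O(kr)}\,\mathrm{poly}(d,\log n,1/\epsilon)$ (Tukan et al., 2022).

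This leaves two questions. First, is there a protocol for all $k$ and $r$ whose cost in words does not depend on the precision? Second, how must the cost grow with $k$ and $r$? Lower bounds for coresets do not answer the second question, since an interactive protocol only has to find one good solution.

**Our Contributions.** We answer the first question positively and show that the growth is doubly exponential.

*A Protocol for All $k$ and $r$:* Theorem 3 gives a deterministic protocol that adds $sF\log n$ words to the cost of distributed PCA, with $F=\exp\exp\mathrm{poly}(k,r,1/\epsilon)$. On integer inputs, its cost in bits is linear in $b$. Interaction is essential: one-round protocols need $b^{\Omega(\min\{k,r\})}$ bits (Theorem 7).

*A Doubly Exponential Lower Bound:* Theorem 5 shows that, for $b$ at least a polynomial in $kr\log s$, every randomized constant-factor protocol needs
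$$\Omega(s)\cdot\min\Big\{b^{\Omega(\min\{k,r\})},\ 2^{\binom{k+r}{k}^{\Omega(1)}}\Big\}$$
bits. This holds with unlimited rounds and computation, and in dimension $d\le 2r$, where dimension reduction has nothing left to offer. For $r=k$, the best factor in front of a polynomial in the other parameters is therefore $\exp\exp(k^{\Theta(1)})$.

*Merging Solutions:* Theorem 1 is a centerpoint theorem that handles many affine functions at once. It turns a list of solutions, each of which ignores some points, into one solution that ignores none. It also shows that the optimal radius for covering by $k$ subspaces is nearly attained on a subset of bounded size (Corollary 4).

The two bounds agree only up to the polynomial in the top exponent. If one of $k,r$ is a large constant, the lower bound is $\exp(k^{\Omega(r)})$ or $\exp(r^{\Omega(k)})$, while the upper bound remains doubly exponential. We make no claim about running time.

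**Related Work.** For the maximum-distance objective, $k$ lines have coresets of bounded size (Agarwal et al., 2005), but two planes in $\mathbb R^3$ do not (Har-Peled, 2004). This led to the study of integer inputs (Edwards and Varadarajan, 2005; Varadarajan and Xiao, 2012; Tukan et al., 2022). Dimension reduction for these problems was developed further by Cohen et al. (2015), Makarychev et al. (2019), and Charikar and Waingarten (2022). We know of no earlier superpolynomial lower bound for interactive protocols.

Several ingredients are borrowed. The reweighting loop is that of Clarkson (1995), which Assadi et al. (2019) used for distributed linear programming. Lemma 8 follows the container lemma of Braverman et al. (2021). The last step of Lemma 9 imitates the usual proof that piecewise syndetic sets are partition regular. The two opposed geometric scales in our lower bounds come from Har-Peled's example.

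Theorem 1 is related in spirit to the extraction of fast-growing subsequences by Bukh and Matoušek (2014). A doubly exponential phenomenon resembling Lemma 10 is known for near-unanimity polymorphisms (Barto and Draganov, 2019).

## 2 Preliminaries

**Communication Model.** Each of $s$ servers holds part of a multiset $P\subset\mathbb R^d$ of $n\ge2$ points and has a two-way channel to a coordinator. Local computation is free, and randomized protocols use private coins. Following Balcan et al. (2014), a *word* holds one real number. When the coordinates are $b$-bit integers we count *bits*, and all our lower bounds are in bits.

**$\ell_2$-Error Fitting.** Fix $k\ge1$ and $0\le r<d$.

**Definition 1.** A solution to linear (or affine) $r$-Subspace $k$-Clustering is a tuple $\mathcal L=(L_1,\dots,L_k)$ of $r$-dimensional linear (or affine) subspaces. Its cost is
$$\mathrm{cost}(P,\mathcal L)=\sum_{p\in P}\mathrm{cost}(p,\mathcal L),\qquad \mathrm{cost}(p,\mathcal L)=\min_j \mathrm{dist}^2(p,L_j).$$
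It is an $\alpha$-approximation if its cost is at most $\alpha$ times the minimum.

All our results hold for both versions.

**Known Tools.** We use three published results.

**Fact 1** (Balcan et al., 2014). *For $\epsilon<1/3$ and a suitable $t=O(k(r+1)/\epsilon^2)$, the deterministic algorithm* disPCA *finds a subspace of dimension $\min\{t,d\}$ using $O(std)$ words. Every $\alpha$-approximation for the projection of $P$ onto this subspace is a $\frac{1+\epsilon}{1-\epsilon}\alpha$-approximation for $P$. With one server, the subspace is spanned by the top eigenvectors of $\sum_p pp^\top$.*

Their convention that the data is centered is not used in the proof of this fact.

A *$\delta$-approximation* of a distribution, for a family of ranges, is a multiset from its support whose fraction in each range is within $\delta$ of that range's probability.

**Fact 2** (Goldberg and Jerrum, 1995; Li et al., 2001). *Suppose the ranges have $v$ real parameters and are defined by a fixed Boolean formula in $m$ polynomial inequalities of constant degree. Then every finitely supported distribution has a $\delta$-approximation of size $O(v\log(2m)/\delta^2)$.*

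**Fact 3.** *Deciding with constant error whether $s\ge2$ subsets of $[N]$ have a common element takes $\Omega(N)$ bits (Kalyanasundaram and Schnitger, 1992), and $\Omega(sN)$ bits when $s=\Omega(\log N)$ (Braverman et al., 2013). Hence it always takes $\Omega(sN/\log N)$ bits. A single message from which any requested bit of an $N$-bit string can be recovered with probability $2/3$ has $\Omega(N)$ bits (Kremer et al., 1999).*

## 3 Distributed Subspace Clustering without Coresets

Our protocol has a reweighting stage and a merging stage. The first produces solutions $\mathcal L_1,\dots,\mathcal L_T$. Each is nearly optimal once some outliers are discarded, and each point is rarely an outlier. Every one of these solutions may still have enormous total cost. The second stage combines them without looking at the data.

To see what merging requires, think of solutions as parameter vectors $x_i$, and of a point's residual as an affine function $\varphi(x)$. We want an $x^*$ at which every $\varphi$ is about as small as it is at most of the $x_i$.

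Averaging does not achieve this. If $x_i=(2^i,2^{-i})$ and $x^*$ is in their convex hull, then all but three of the $x_i$ have some coordinate less than half that of $x^*$. The origin, which lies just outside the hull, does work. The next theorem says that such a point always exists after a bounded reweighting.

**Theorem 1.** *For $D\ge1$ and $\epsilon,\eta\in(0,1/2]$ there is*
$$K=\exp\exp O\big(D^6\eta^{-1}\log(D/\epsilon\eta)\big)$$
*with the following property. For any $x_1,\dots,x_N\in\mathbb R^D$ there are a point $x^*$ and a distribution $\lambda$ on $[N]$, with every $\lambda_i\le K/N$, such that every affine $\varphi:\mathbb R^D\to\mathbb R$ satisfies*
$$\lambda\{i:\ (1+\epsilon)|\varphi(x_i)|<|\varphi(x^*)|\}\le\eta .$$

The classical centerpoint theorem gives this with $\eta=D/(D+1)$. We need small $\eta$ in order to take a union bound over the $k$ subspaces.

**Proof Sketch:** We build shrinking index sets $I_i$ and essentially nested regions $Z_i$. The region $Z_i$ meets the slightly expanded hull of every large subset of $I_i$, but need not contain any input point. In each round we record finitely many witnesses in the current region. We then shrink the region until it is inside, or well separated from, the hull of each small set of witnesses.

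The point $x^*$ is taken from the last region. If $\varphi$ were too small on much of $I_i$ in $D+1$ rounds, the witnesses and separating functions would give a nearly triangular, nonsingular matrix of order $D+1$ and rank at most $D$. The complete proof is in Appendix A. ∎

Writing subspaces as graphs of affine maps gives the form we use.

**Lemma 2.** *For $\epsilon\in(0,1/4]$ there is $K'=\exp\exp\mathrm{poly}(k,t,1/\epsilon)$ with the following property. For any solutions $\mathcal L_1,\dots,\mathcal L_T$ in $\mathbb R^t$ there are a solution $\mathcal L^*$ and a distribution $\lambda$ on $[T]$, with every $\lambda_i\le K'/T$, such that every $p\in\mathbb R^t$ satisfies*
$$\lambda\{i:\ \mathrm{cost}(p,\mathcal L_i)<(1-2\epsilon)\,\mathrm{cost}(p,\mathcal L^*)\}\le\epsilon .$$

### 3.1 Guarantees for Distributed $\ell_2$-Error Fitting

Set $M=6K'/\epsilon$ and $\delta=\epsilon/(2M)$. Each point has a weight $\omega_p$, and $W$ denotes the total weight. We take $\delta$-approximations of pairs $(p,\omega_p)$, drawn with probability proportional to weight, for the ranges $\{\mathrm{cost}(p,\mathcal L)>\theta\omega_p\}$ with parameters $\mathcal L$ and $\theta$.

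For $\tau\ge0$, call $p$ an *outlier* of $(\mathcal L,\tau)$ if $\mathrm{cost}(p,\mathcal L)>M\tau\omega_p/W$. The pair $(\mathcal L,\tau)$ is *admissible* for a sample $Q$ if at most a $2/M$ fraction of $Q$ are outliers and
$$\frac1{|Q|}\sum_{p\in Q}\min\Big\{\frac{W}{\omega_p}\mathrm{cost}(p,\mathcal L),\ M\tau\Big\}\le(1+\epsilon)\tau. \tag{1}$$

> **Algorithm 1: Distributed subspace clustering**
>
> 1. Run disPCA and project all points to $\mathbb R^t$. Set every $\omega_p=1$.
> 2. For $i=1,\dots,T=\lceil M\log_2 n\rceil$:
>    - Each server sends its total weight and a $\delta$-approximation of its weighted points.
>    - The coordinator mixes these in proportion to the servers' weights, takes a $\delta$-approximation $Q$ of the mixture, and sends $Q$ and $W$ to all servers.
>    - All parties compute the same admissible pair $(\mathcal L_i,\tau_i)$ with $\tau_i$ minimal.
>    - Each server doubles the weights of its outliers.
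> 3. Output the solution $\mathcal L^*$ of Lemma 2.

**Theorem 3.** *For $\epsilon\in(0,1/4]$ there is $F=\exp\exp\mathrm{poly}(k,r,1/\epsilon)$ such that Algorithm 1 deterministically gives all parties a $(1+O(\epsilon))$-approximation using*
$$O(sk(r+1)d/\epsilon^2)+sF\log n\quad\text{words}.$$
*On $b$-bit integer inputs it can be implemented with $O(sd^2(b+\log n))+sF(db+\log n)\log n$ bits.*

**Remark 1.** The protocol does not hide information in real numbers. After Step 1 it sends only data points and integers of $O(\log n)$ bits.

**Application to Covering.** Let $\mathrm{rad}(P)=\min_{\mathcal L}\max_{p\in P}\mathrm{cost}(p,\mathcal L)^{1/2}$. Har-Peled's example shows that no small subset can represent $P$ for every $\mathcal L$. Nevertheless, a small subset certifies the optimum.

**Corollary 4.** *Every finite $P\subset\mathbb R^d$ has a subset $Q$ of size at most $\exp\exp\mathrm{poly}(k,d,1/\epsilon)$ with $\mathrm{rad}(P)\le(1+O(\epsilon))\,\mathrm{rad}(Q)$.*

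Lemma 2, Theorem 3 and Corollary 4 are proved in Appendix B.

## 4 Tradeoff between Communication and Precision

Throughout this section, $u=\min\{k,r\}$ and $c>0$ is a sufficiently small absolute constant.

**Theorem 5.** *Let $s\ge2$, $\alpha\ge1$, $u\ge1/c$ and $b\ge(kr\log(2\alpha s))^{1/c}$. Any protocol that gives the coordinator an $\alpha$-approximation with probability $2/3$ on all $b$-bit inputs sends, in the worst case, at least*
$$cs\cdot\min\Big\{b^{cu},\ 2^{\binom{k+r}{k}^{c}}\Big\}$$
*bits. This holds already for some $d\le2r$ and $n\le2^b$.*

**Corollary 6.** *Fix $\alpha$ and $\gamma$. If an $\alpha$-approximation protocol sends at most $f(k,r)(sdb\log n)^\gamma$ bits, then $\log_2 f(k,r)\ge\frac12\binom{k+r}{k}^c$ for all sufficiently large $u$.*

By Theorem 3, the growth $b^{cu}$ must stop at a doubly exponential threshold. Without interaction it never stops.

**Theorem 7.** *Under the assumptions of Theorem 5, a protocol in which each server sends one message and receives none needs $cb^{cu}$ bits.*

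**Proof Sketch of Theorem 5:** The slopes of a subspace can store binary strings, and its distance to a point can test for a prefix. Since a point chooses its closest subspace, it acts as a disjunction of such tests.

We write clauses that force the solution to spell out an $m$-bit string, one bit at a time. Each clause has to recognize the prefix written so far. That prefix splits into few aligned blocks, so few subspaces suffice even when $m$ is exponential in $u$. Each of the $2^m$ strings can then be forbidden by a single point, which embeds set disjointness on a universe of size $2^m$. The complete proofs are in Appendix C. ∎

## A The Centerpoint Theorem

### A.1 Slabs and Transversals

A *slab* is a set $\{|\varphi|\le1\}$ with $\varphi$ affine. We identify an index set $I\subseteq[N]$ with the multiset of its points.

**Lemma 8.** *For every nonempty $I$ there is a family $\mathcal J(I)$ of at most $(D/\eta)^{O(D^2)}$ subsets of $I$, each of size at least $\eta|I|/4$, such that every slab containing at least $\eta|I|/2$ points of $I$ contains a member of $\mathcal J(I)$.*

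*Proof.* By Fact 2, the uniform distribution on $I$ has an $\eta/8$-approximation $Y$ of size $\mathrm{poly}(D/\eta)$ for intersections of $4D+4$ halfspaces. Let $\{|\varphi|\le1\}$ be a slab as in the statement, and let $A$ be the part of $Y$ inside it. Then $|A|\ge3\eta|Y|/8$.

The affine functions on $\mathrm{aff}(A)$ with absolute value at most $1$ on $A$ form a bounded polytope of dimension at most $D+1$. By Carathéodory's theorem, the restriction of $\varphi$ is a convex combination of at most $D+2$ vertices $\varphi_l$. The set
$$X=\{x\in\mathrm{aff}(A):\ |\varphi_l(x)|\le1\text{ for all }l\}$$
contains $A$, lies in the slab, and is an intersection of $4D+4$ halfspaces. Hence it contains at least $\eta|I|/4$ points of $I$.

A vertex, together with $\mathrm{aff}(A)$, is determined by an affine basis taken from $Y$ and a sign for each basis point. So at most $(2|Y|+1)^{(D+1)(D+2)}$ sets $X$ arise. Take their intersections with $I$. ∎

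For a nonempty compact set $A$ and $\kappa\ge1$, define the *expanded hull*
$$A[\kappa]=\Big\{\sum_l c_la_l:\ a_l\in A,\ \sum_l c_l=1,\ \sum_l|c_l|\le\kappa\Big\}=\tfrac{\kappa+1}2\,\mathrm{conv}A-\tfrac{\kappa-1}2\,\mathrm{conv}A .$$
We use the following immediate properties.

- $A[\kappa]$ is compact and convex, and it grows with $A$ and with $\kappa$.
- $A[\kappa][\kappa']\subseteq A[\kappa\kappa']$.
- If $\varphi$ is affine and $|\varphi|\le\rho$ on $A$, then $|\varphi|\le\kappa\rho$ on $A[\kappa]$. If $\varphi$ attains both $\pm\rho$ on $A$, it attains $\kappa\rho$ on $A[\kappa]$.

A compact set $Z$ is an *$(h,\kappa)$-transversal* of $I$ if $J[\kappa]\cap Z\ne\emptyset$ for every $J\subseteq I$ with $|J|\ge2^{-h}|I|$.

**Lemma 9.** *Let $Z$ be an $(h,\kappa)$-transversal of $I$, and let $\mathcal S$ be a family of at most $m$ nonempty compact convex sets. Given $\Gamma\ge1$ and $\zeta>0$, put*
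$$U=(m+1)^{D+1},\qquad B=U(1+4\Gamma U/\zeta)^D.$$
*Then there are $I'\subseteq I$ with $|I'|\ge2^{-h}|I|$ and an $(h/B,\kappa e^\zeta)$-transversal $Z'$ of $I'$ such that:*

1. *$Z'[\Gamma]\subseteq Z[e^\zeta]$;*
2. *for each $S\in\mathcal S$, either $Z'[\Gamma]\subseteq S[e^\zeta]$ or $Z'[\Gamma]\cap S=\emptyset$.*

*Proof.* Let $\beta=\zeta/U$. For $J\subseteq I$, an integer $0\le a\le U$ and $\mathcal A\subseteq\mathcal S$, define
$$C(J,a,\mathcal A)=J[\kappa e^{a\beta}]\cap Z[e^{a\beta}]\cap\bigcap_{S\in\mathcal A}S[e^{a\beta}].$$
Let $\mathcal N(J,a)$ consist of the $\mathcal A$ of size at most $D+1$ for which this set is nonempty. It has at most $U$ members and is monotone in $J$ and $a$.

*Stabilizing the intersections.* Start from $(J,a)=(I,U)$. As long as some $J'\subseteq J$ with $|J'|\ge2^{-h/U}|J|$ has $\mathcal N(J',a-1)\ne\mathcal N(J,a)$, replace $(J,a)$ by $(J',a-1)$.

Through the first $U$ replacements we have $|J|\ge2^{-h}|I|$, so the empty family stays in $\mathcal N$. Each replacement removes a member of $\mathcal N$. The process therefore stops after at most $U-1$ replacements, with $a\ge1$.

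Choose an inclusion-maximal $\mathcal A\subseteq\mathcal S$, of any size, with $C^+=C(J,a,\mathcal A)\neq\emptyset$. Then $C^+\subseteq Z[e^\zeta]$, and $C^+\subseteq S[e^\zeta]$ for $S\in\mathcal A$. By maximality, $C^+\cap S=\emptyset$ for $S\notin\mathcal A$. It thus suffices to arrange that $Z'[\Gamma]\subseteq C^+$.

Let $C=C(J,a-1,\mathcal A)$. If $J'\subseteq J$ and $|J'|\ge2^{-h/U}|J|$, then $\mathcal N(J',a-1)=\mathcal N(J,a)$. Helly's theorem, applied to the sets $C(J',a-1,\{S\})$ for $S\in\mathcal A$, gives $C(J',a-1,\mathcal A)\neq\emptyset$. So $C$ is an $(h/U,\kappa e^\zeta)$-transversal of $J$. Also $C[e^\beta]\subseteq C^+$.

*Passing to a small piece.* Let $\gamma=\beta/(2\Gamma)$. By the volume bound for nets in the norm with unit ball $C-C$, the set $C$ is covered by $U'\le(1+2/\gamma)^D=B/U$ pieces
$$Z^l=C\cap\big(z_l+\gamma(C-C)\big),\qquad z_l\in C.$$
Each satisfies $Z^l[\Gamma]\subseteq z_l+\frac\beta2(C-C)\subseteq C[1+\beta]\subseteq C^+$.

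Put $J_0=J$ and consider $l=1,\dots,U'$ in turn. If $Z^l$ is an $(h/B,\kappa e^\zeta)$-transversal of $J_{l-1}$, stop with $I'=J_{l-1}$ and $Z'=Z^l$. Otherwise choose $J_l\subseteq J_{l-1}$ with $|J_l|\ge2^{-h/B}|J_{l-1}|$ and $J_l[\kappa e^\zeta]\cap Z^l=\emptyset$.

We must stop. Otherwise $|J_{U'}|\ge2^{-h/U}|J|$ and $J_{U'}[\kappa e^\zeta]$ misses $C$, which is impossible. Finally, $|I'|\ge2^{-h/U}|J|\ge2^{-h}|I|$. ∎

### A.2 Proof of Theorem 1

*Construction.* Set
$$R=\lceil2D/\eta\rceil,\qquad \zeta=\frac{\epsilon}{4R},\qquad \kappa=e^{\epsilon/4},\qquad \Gamma=8\Big(\frac{10(D+1)}\epsilon\Big)^{D+1}.$$
Let $q$ be the bound of Lemma 8, let $m=(Rq+1)^{D+1}$, and let $B$ be as in Lemma 9. Put $h_i=B^{R-i}\log_2(4/\eta)$.

We construct $I_i$ and $Z_i$ so that $Z_i$ is an $(h_i,e^{i\zeta})$-transversal of $I_i$. Start with $I_0=[N]$ and $Z_0=\mathrm{conv}\{x_1,\dots,x_N\}$. Round $i=1,\dots,R$ has two steps.

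- For each $J\in\mathcal J(I_{i-1})$, choose a point of $J[\kappa]\cap Z_{i-1}$. Let $Y_i$ be the set of chosen points.
- Obtain $(I_i,Z_i)$ from Lemma 9, where $\mathcal S$ consists of all $A[\kappa]$ with $A\subseteq Y_1\cup\dots\cup Y_i$ and $1\le|A|\le D+1$.

Iterating the first conclusion of Lemma 9 gives
$$Z_j\subseteq Z_i[e^{(j-i)\zeta}]\subseteq Z_i[2]\qquad(j\ge i). \tag{2}$$

Take any $x^*\in Z_R$, and let $\lambda$ be the average of the uniform distributions on $I_0,\dots,I_{R-1}$. Every $|I_i|\ge2^{-2h_0}N$, so we may take $K=2^{2h_0}$. Since $\log B=O(D^5\log(D/\epsilon\eta))$, this is the stated bound.

*Analysis.* If $\varphi(x^*)=0$ there is nothing to prove, so scale $\varphi$ to have $|\varphi(x^*)|=1+\epsilon$. Call round $i$ *heavy* if $|\varphi|\le1$ on at least an $\eta/2$ fraction of $I_{i-1}$. We show that at most $D$ rounds are heavy. This gives $\lambda\{|\varphi|\le1\}\le D/R+\eta/2\le\eta$, as required.

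Suppose that rounds $i_1<\dots<i_{D+1}$ are heavy. By Lemma 8 there are $y_l\in Y_{i_l}$ with $|\varphi(y_l)|\le\kappa$. Let $A_l=\{y_1,\dots,y_l\}$.

On $A_l[\kappa][e^\zeta]$ we have $|\varphi|\le\kappa^3<1+\epsilon$, so this set does not contain $x^*$. But $x^*\in Z_{i_l}[\Gamma]$ by (2). The second conclusion of Lemma 9 therefore gives
$$Z_{i_l}[\Gamma]\cap A_l[\kappa]=\emptyset.$$

Strictly separate these two sets by an affine function $\psi_l$ that is larger on the first. Shift it so that its extreme values on $A_l$ are $\pm\rho_l$. Then $\psi_l>\kappa\rho_l\ge0$ on $Z_{i_l}[\Gamma]$. Scale it so that $\psi_l(x^*)=1$, which gives
$$|\psi_l(y_j)|<1/\kappa\qquad(j\le l).$$

For $j>l$, both $y_j$ and $x^*$ lie in $Z_{i_l}[2]$ by (2). So the two points $x^*\pm\frac\Gamma8(y_j-x^*)$ lie in $Z_{i_l}[\Gamma]$, where $\psi_l$ is positive. Hence
$$|\psi_l(y_j)-1|\le8/\Gamma\qquad(j>l).$$

Consider the square matrix of order $D+1$ with entries $1-\psi_l(y_j)=\langle\nabla\psi_l,x^*-y_j\rangle$. Its rank is at most $D$. On the other hand:

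- all entries have absolute value at most $2$;
- the diagonal entries are at least $1-1/\kappa\ge\epsilon/5$;
- the entries above the diagonal have absolute value at most $8/\Gamma$.

Every nonidentity permutation uses an entry above the diagonal. The determinant is therefore at least
$$(\epsilon/5)^{D+1}-(D+1)!\,2^D\cdot8/\Gamma>0,$$
a contradiction. ∎

## B Guarantees for Distributed $\ell_2$-Error Fitting

### B.1 Proof of Lemma 2

Each subspace has an orthogonal projector onto its direction space. Group the solutions by rounding all entries of their $k$ projectors down to multiples of $\epsilon/t$. There are at most $(3t/\epsilon)^{kt^2}$ groups. Keep the largest, and let $U_1,\dots,U_k$ be the direction spaces of one of its members.

Within the group, the projector $\Pi$ of any $j$-th subspace $L$ is within $\epsilon$, in spectral norm, of the projector onto $U_j$. So $L$ is the graph of an affine map $g_j:U_j\to U_j^\perp$. In the linear problem, we use linear maps throughout.

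Decompose $p=p_\parallel+p_\perp$ along $U_j$ and $U_j^\perp$, and set $e_j(p)=p_\perp-g_j(p_\parallel)$. Then $p-e_j(p)\in L$ and $\|\Pi e_j(p)\|\le\epsilon\|e_j(p)\|$. Hence
$$(1-\epsilon^2)\|e_j(p)\|^2\le\mathrm{dist}^2(p,L)\le\|e_j(p)\|^2. \tag{3}$$
The right inequality holds for the graph of any affine map.

View $(g_1,\dots,g_k)$ as a vector $x$ of dimension at most $kt^2$. Apply Theorem 1 to the group with $\eta=\epsilon/k$, and let $\mathcal L^*$ consist of the graphs given by $x^*$. The density bound holds with $K'=K(3t/\epsilon)^{kt^2}$.

Fix $p$. The residual $e_j(p)$ is an affine function of $x$. Let $\varphi_j(x)$ be its inner product with a unit vector in the direction of its value at $x^*$. Outside a set of indices $i$ of $\lambda$-mass at most $\epsilon$, we have $(1+\epsilon)|\varphi_j(x_i)|\ge|\varphi_j(x^*)|$ for all $j$. For such $i$, (3) gives
$$\mathrm{dist}^2(p,L_{ij})\ge\frac{1-\epsilon^2}{(1+\epsilon)^2}\,\mathrm{dist}^2(p,L_j^*)\ge(1-2\epsilon)\,\mathrm{dist}^2(p,L^*_j).$$
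Take the minimum over $j$. ∎

### B.2 Proof of Theorem 3

Let $\mathrm{OPT}$ be the optimum of the projected instance. Projecting a solution into $\mathbb R^t$ increases no distance to the projected points, so this optimum is attained in $\mathbb R^t$.

*One round.* The sample $Q$ is an $\epsilon/M$-approximation of $\pi(p)=\omega_p/W$. Integrating over the threshold $\theta$ shows that the left side of (1) is within $\epsilon\tau$ of
$$\sum_p\min\{\mathrm{cost}(p,\mathcal L),\ M\tau\pi(p)\}.$$

An optimal solution with $\tau=\mathrm{OPT}$ therefore satisfies (1). Its outliers have $\pi$-mass at most $1/M$ by Markov's inequality, so this pair is admissible.

The minimal $\tau$ is attained. Admissibility is a closed condition, and each subspace can be translated to meet $\mathrm{conv}\,Q$ without increasing its distance to any point of $Q$, which confines the search to a compact set. Hence $\tau_i\le\mathrm{OPT}$, and the outlier set $O_i$ satisfies
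$$\pi(O_i)\le3/M,\qquad\sum_{p\notin O_i}\mathrm{cost}(p,\mathcal L_i)\le(1+2\epsilon)\,\mathrm{OPT}. \tag{4}$$

*All rounds.* The final total weight is at most $n(1+3/M)^T\le2^{6T/M}$. So each point lies in at most $6T/M$ of the sets $O_i$. Under the distribution of Lemma 2, this gives $\lambda\{i:p\in O_i\}\le6K'/M=\epsilon$. Combining with Lemma 2,
$$(1-2\epsilon)^2\,\mathrm{cost}(p,\mathcal L^*)\le\sum_{i:\,p\notin O_i}\lambda_i\,\mathrm{cost}(p,\mathcal L_i). \tag{5}$$
Summing over $p$ and using (4) gives $\mathrm{cost}(P,\mathcal L^*)\le(1+O(\epsilon))\,\mathrm{OPT}$. Fact 1 transfers the guarantee to the original points.

*Communication.* Step 1 uses $O(std)$ words, including sending the subspace to the servers. A squared distance has the form $\|Ap-a\|^2$, so Fact 2 bounds every sample by $\mathrm{poly}(k,t)M^2/\epsilon^2$ points. Weights are integers of $O(\log n)$ bits, and there are $O(M\log n)$ rounds. This proves the bound in words.

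For integer inputs, replace Step 1 as follows. The parties compute and share $\sum_ppp^\top$ exactly, using $O(sd^2(b+\log n))$ bits, and all choose the same top eigenvectors. Sampled points are then sent in their original coordinates and projected by the receiver. Solutions are never transmitted. This proves the bound in bits. ∎

### B.3 Proof of Corollary 4

Take $t=d$. Let $H$ be the size bound from Fact 2 for $1/M$-approximations for the ranges $\{\mathrm{cost}(p,\mathcal L)>\theta\}$. Let $\rho$ be the largest value of $\mathrm{rad}(Q)$ over $Q\subseteq P$ with $|Q|\le H$.

Run the reweighting loop with the following change. In each round, take such an approximation of $\pi$, choose $\mathcal L_i$ within distance $\rho$ of all its points, and let $O_i$ be the set of points farther than $\rho$ from $\mathcal L_i$. Then $\pi(O_i)\le1/M$, so (5) holds as before. Its right side is at most $\rho^2$. ∎

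## C Lower Bounds

### C.1 A Formula with Many Critical Clauses

Write $\sigma\preceq v$ when the string $\sigma$ is a prefix of $v$. In a *prefix formula*, the variables take infinite binary strings as values and are arranged in columns. A *literal* is a condition $[\sigma\preceq v]$, and its length is $|\sigma|$. A *clause* is a disjunction with at most one literal from each column.

**Lemma 10.** *Let $g\ge2$, $\mu\ge1$ and $1\le m<g^\ell$ be integers. There are a set $\Phi$ of clauses and clauses $D_\xi$, $\xi\in\{0,1\}^m$, such that $\Phi\cup\{D_\xi\}_\xi$ is unsatisfiable but becomes satisfiable when any one $D_\xi$ is removed. They use $w\le4\ell+12m/\mu+1$ columns, each with at most $g$ variables. Literals have length at most $m2^\mu$, and $|\Phi|\le2^{m+1}w$.*

*Proof.* By decreasing $\ell$ we may assume $g^{\ell-1}\le m$.

*Segments.* For $0\le i<\ell$ and $1\le a<g$, an *$(i,a)$-segment* is an integer interval $(yg^{i+1},\,yg^{i+1}+ag^i]\subseteq[1,m]$ with $y$ an integer. Let $t\in[m]$ have base-$g$ digits $t_i$. Two facts follow from this expansion.

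- Exactly one segment ends at $t$. Its type $(i,a)$ is the position and value of the lowest nonzero digit of $t$.
- The interval $[1,t]$ is tiled by taking, for each nonzero $t_i$, the last $(i,t_i)$-segment contained in $[1,t]$.

Cut each segment of level $i$ into $\rho_i=\lceil\min\{g^{i+1},m\}/\mu\rceil$ pieces of length at most $\mu$, some possibly empty. Note that $\sum_i\rho_i\le\ell+3m/\mu$.

*Variables.* For each type $(i,a)$, each $e\in[\rho_i]$ and each sign, create a variable $v=(i,a,e,\pm)$ in the column $(i,\,a\bmod2,\,e,\,\pm)$. One further variable $z$ has its own column.

Let $\sigma$ be a string of length $t\le m$. For an $(i,a)$-segment inside $[1,t]$, let $y\in[0,2^\mu)$ be the number that $\sigma$ spells on its $e$-th piece, with $y=0$ for an empty piece. Encode $y$ as
$$1^y0\ \text{ for sign }+,\qquad 1^{2^\mu-1-y}0\ \text{ for sign }-. \tag{6}$$
The *record* $\mathrm{rec}_v(\sigma)$ is the concatenation of these codes over all such segments, from left to right. Extending $\sigma$ extends every record.

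An assignment *reaches* $\sigma$ if $\sigma\preceq z$ and $\mathrm{rec}_v(\sigma)\preceq v$ for all $v$.

*Recognizing a prefix.* For $|\sigma|=t$, the clause $D_\sigma$ has one literal for each variable $v=(i,t_i,e,\pm)$ with $t_i\ne0$. The string in that literal is $\mathrm{rec}_v(\sigma)$ with its final $0$ changed to $1$. We claim:

(a) An assignment that reaches $\sigma$ violates $D_\sigma$.

(b) An assignment that reaches some $\xi\in\{0,1\}^m$ with $\sigma\not\preceq\xi$ satisfies $D_\sigma$.

Claim (a) is immediate. For (b), the first position at which $\sigma$ and $\xi$ differ lies in some piece $e$ of some tile, say of type $(i,t_i)$. All earlier segments of this type carry the same codes for both strings. On this piece the two numbers differ, so for one of the signs the code of $\xi$ has more ones than the code of $\sigma$. The corresponding literal is true.

*Forcing the next bit.* Consider any $\sigma$ of length $t<m$ and any bit $\beta$, and let $(i,a)$ be the type of the segment ending at $t+1$. For every $v=(i,a,e,\pm)$, put into $\Phi$ the clause
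$$D_\sigma\ \vee\ [\sigma\bar\beta\preceq z]\ \vee\ [\mathrm{rec}_v(\sigma\beta)\preceq v]. \tag{7}$$
Since $t_i=a-1$, its literals lie in distinct columns.

An assignment that reaches $\xi\in\{0,1\}^m$ satisfies (7). Indeed, either $\sigma\not\preceq\xi$, or $\sigma\bar\beta\preceq\xi$, or $\sigma\beta\preceq\xi$, and these cases satisfy the three parts of (7) respectively. By (b), it also satisfies $D_{\xi'}$ for every $\xi'\ne\xi$.

Conversely, suppose an assignment satisfies $\Phi$. It reaches the empty string. If it reaches $\sigma$ with $|\sigma|<m$, let $\beta$ be the next bit of $z$. By (a), the clauses (7) force every record that changes from $\sigma$ to $\sigma\beta$. So it reaches $\sigma\beta$. By induction it reaches some $\xi\in\{0,1\}^m$, and it violates $D_\xi$. ∎

### C.2 From Clauses to Points

For $u=\min\{k,r\}\ge2$, set
$$w=\lfloor u/2\rfloor,\qquad q=\lfloor r/(2w)\rfloor,\qquad g=q\lfloor k/w\rfloor,\qquad d=r+q,\qquad \Lambda=(r+1)(kr+2)^r .$$

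**Lemma 11.** *Consider clauses on at most $w$ columns of at most $g$ variables each, with literals of length at most $\Delta$. For every integer $G\ge1$ there are a set $P_0\subset\mathbb Z^d$ of at most $k(kr+1)$ points and a point $p(C)\in\mathbb Z^d$ for each clause $C$, such that every set $\mathcal C$ of clauses has the following properties.*

1. *If $\mathcal C$ is satisfiable, some linear solution is within distance $2\Lambda$ of every point of $P_0\cup p(\mathcal C)$.*
2. *If some affine solution is within distance $G$ of every point of $P_0\cup p(\mathcal C)$, then $\mathcal C$ is satisfiable.*

*The coordinates have $O\big((\Delta+\log k)(r\log(kr)+\log G)\big)$ bits.*

*Proof.* Let $A=5(r+2)^2\Lambda G$. Define $\mathrm{sl}(\sigma)=\sum_i\sigma_iA^{-i}$, and for finite $\sigma$ let
$$\mathrm{enc}(\sigma)=A^{|\sigma|+1}\,(1,\ \mathrm{sl}(\sigma))\in\mathbb Z^2 .$$
This encoding has two properties.

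(E1) If $\sigma\preceq v$, then $\mathrm{enc}(\sigma)$ is within distance $2$ of the line through the origin with slope $\mathrm{sl}(v)$. This holds because the slopes differ by at most $2A^{-|\sigma|-1}$.

(E2) If neither of $\sigma,\sigma'$ is a prefix of the other, the matrix with rows $\mathrm{enc}(\sigma)$ and $\mathrm{enc}(\sigma')$ has least singular value at least $A/4$. To see this, assume $|\sigma|\ge|\sigma'|$. The slopes differ by at least $A^{-|\sigma'|}/2$, so the determinant is at least $A^{|\sigma|+2}/2$ in absolute value. The Frobenius norm is at most $2A^{|\sigma|+1}$.

*The points.* Give each column $q$ coordinate planes of $\mathbb R^d$, with no coordinate used twice. Assign each $j\in[k]$ to a column, so that every column receives at least $\lfloor k/w\rfloor$ indices. Identify the variables of a column with distinct pairs $(j,E)$, where $j$ is one of its indices and $E$ is one of its planes.

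Let $\nu_0,\dots,\nu_k$ be distinct strings of length $\lceil\log_2(k+1)\rceil$. The point $p(C)$ has one nonzero planar component in each column:

- If $C$ has the literal $[\sigma\preceq(j,E)]$ in that column, the component is $\mathrm{enc}(\nu_j\sigma)$, placed in $E$.
- If $C$ has no literal there, the component is $\mathrm{enc}(\nu_0)$, placed in the column's first plane.

All its coordinates are at most $H=A^{\Delta+|\nu_0|+1}$.

The *frame* of $j$ consists of $\mathrm{enc}(\nu_j)$ in each of the $q$ planes of its column, together with $H$ times each of the $r-q$ coordinate vectors outside those planes. These $r$ vectors $f_{j1},\dots,f_{jr}$ are orthogonal and have length at least $A$. Let $P_0$ consist of the points
$$\gamma_j(x)=\sum_{l=1}^rx^lf_{jl},\qquad j\in[k],\quad x\in[kr+1].$$

*Proof of 1.* Fix a satisfying assignment, giving arbitrary values to unused pairs $(j,E)$. Let $L_j$ be spanned by the coordinate vectors outside its column and, in each plane $E$ of its column, by the line of slope $\mathrm{sl}(\nu_jv)$, where $v$ is the value of $(j,E)$.

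By (E1), each frame vector of $j$ is within $2$ of $L_j$. So each $\gamma_j(x)\in P_0$ is within $2\Lambda$. A clause with a true literal on $(j,E)$ has its point within $2$ of $L_j$.

*Proof of 2.* For each $j$, some subspace $L_j$ of the solution is within $G$ of $r+1$ of the points $\gamma_j(x)$. Let $U_j$ be its direction space.

The Lagrange polynomials for these integer nodes sum to $1$, and their coefficients are at most $(kr+2)^r$ in absolute value. Comparing coefficients in the interpolation formula for $\gamma_j$ expresses $0$ as a combination of these points with coefficient sum $1$, and each $f_{jl}$ as a combination with coefficient sum $0$. In both cases the absolute values of the coefficients sum to at most $\Lambda$. Hence
$$\mathrm{dist}(0,L_j)\le\Lambda G,\qquad \mathrm{dist}(f_{jl},U_j)\le\Lambda G. \tag{8}$$

Let $G'=(r+2)\Lambda G$. Any $r+1$ vectors within $G'$ of $U_j$ form a matrix whose least singular value is at most
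$$\sqrt{r+1}\,G'<A/4. \tag{9}$$

Say that $(j,E)$ *accepts* $\sigma$ if $\mathrm{enc}(\sigma)$, placed in $E$, is within $G'$ of $U_j$. By (8) it accepts $\nu_j$. The accepted strings form a chain under $\preceq$. Otherwise, two incomparable ones and the $r-1$ frame vectors outside $E$ would contradict (E2) and (9).

The subspaces $L_j$ are distinct. Suppose $L_j=L_{j'}$ with $j\ne j'$. If the two indices share a column, both $\nu_j$ and $\nu_{j'}$ are accepted, contradicting the chain property. If they do not, $H$ times each of the $d>r$ coordinate vectors is within $G'$ of $U_j$, contradicting (9). So $L_1,\dots,L_k$ is the whole solution.

Give each variable $(j,E)$ a value $v$ such that $\nu_jv$ extends all the strings it accepts. Let $C\in\mathcal C$, and let $p(C)$ be within $G$ of $L_j$. By (8), it is within $2\Lambda G$ of $U_j$. Removing its coordinates outside the column of $j$ adds at most $r\Lambda G$ to this distance.

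So the string that $p(C)$ encodes in this column is accepted, and it must begin with $\nu_j$. It therefore comes from a literal of $C$ on a variable $(j,E)$, and that literal is true. ∎

### C.3 Proofs of Theorem 5 and Corollary 6

*Parameters.* The definitions in C.2 give $g\ge\max\{2,\max\{k,r\}/u\}$. Hence
$$\binom{k+r}{k}\le(2eg)^u\le g^{4u}.$$
Choose
$$\ell=\lfloor u/40\rfloor,\qquad\mu=\lfloor\tfrac14\log_2b\rfloor,\qquad m=\min\{g^\ell-1,\ \ell\mu\},\qquad N=2^m .$$
Then $N\ge\min\{b^{\Omega(u)},2^{\binom{k+r}{k}^{\Omega(1)}}\}$. The formula of Lemma 10 has at most $16\ell+1\le w$ columns.

Let $n=k(kr+1)+2Nw+sN$, and apply Lemma 11 with $\Delta=m2^\mu$ and $G=\lceil2\Lambda\sqrt{\alpha n}\rceil$. Both the bit length of the coordinates and $\log_2n$ are at most
$$b^{1/4}\,\big(kr\log(2\alpha s)\log b\big)^{O(1)}.$$
This is at most $b$ when $c$ is small enough.

*Reduction.* Server $i$ is given a set $X_i\subseteq\{0,1\}^m$ and takes the points $p(D_\xi)$ for $\xi\notin X_i$. Server 1 also takes $P_0\cup p(\Phi)$. The parties run the clustering protocol.

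The coordinator then looks for a $\xi$ such that $p(D_\xi)$ is farther than $G$ from the output. If it finds one, it asks every server whether $\xi\in X_i$, which costs $s(m+1)$ bits. It reports a common element only if all answer yes, so such a report is always correct.

Suppose a common element exists. Then the clauses held by the servers are satisfiable, and the optimum is at most $4\Lambda^2n$. An $\alpha$-approximation is therefore within $G$ of every input point.

Since $\Phi\cup\{D_\xi\}_\xi$ is unsatisfiable, Lemma 11 shows that some $p(D_\xi)$ is farther than $G$ from the output. No server holds such a point, so every such $\xi$ is a common element.

By Fact 3, the clustering protocol sends $\Omega(sN/\log N)-s(m+1)=\Omega(s\sqrt N)$ bits. This proves Theorem 5. ∎

For Corollary 6, let $N_0=2^{\binom{k+r}{k}^c}$, $s=2$ and $b=\lceil N_0^{1/(cu)}\rceil$. Since $\binom{k+r}{k}\ge\max\{2^u,k,r\}$, the condition on $b$ in Theorem 5 holds for large $u$. That theorem gives $f(k,r)(2b^3)^\gamma\ge2cN_0$. For large $u$, this implies $f(k,r)\ge\sqrt{N_0}$. ∎

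**Note.** Take $\mu=m=g^\ell-1$ and let $G$ be arbitrarily large. The full point set then has radius greater than $G$, while any subset missing some $p(D_\xi)$ has radius at most $2\Lambda$. So the size in Corollary 4 must be doubly exponential as well, for any fixed approximation factor.

### C.4 Proof of Theorem 7

Let $\mu=\lfloor\frac14\log_2b\rfloor$ and $\rho=\lfloor(w-1)/2\rfloor$. Use variables $(e,\pm)$ for $e\in[\rho]$ and a variable $z$, each in its own column.

A *state* is a vector $y\in\{0,\dots,2^\mu-1\}^\rho$. For $v=(e,\pm)$, let $\mathrm{rec}_v(y)$ be the code (6) of $y_e$. Let $D_y$ be the clause with one literal for each such $v$, obtained by changing the final $0$ of its record to $1$. As in Lemma 10, an assignment that extends the records of $y$ violates $D_y$ and satisfies every other $D_{y'}$.

Split the $2^{\mu\rho}$ states into pairs $(y^0,y^1)$. Server 1 has one bit $\beta$ for each pair and holds the point $p(D_{y^\beta})$. Server 2 has one requested pair. It holds $P_0$ and the points of the clauses
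$$[\bar\beta'\preceq z]\ \vee\ [\mathrm{rec}_v(y^{\beta'})\preceq v],\qquad \beta'\in\{0,1\},\quad v\neq z.$$
Let $n$ bound the number of points and take $G=\lceil2\Lambda\sqrt{\alpha n}\rceil$. The coordinates fit in $b$ bits as in C.3.

The instance is satisfiable, using the state $y^{\bar\beta}$ of the requested pair. The clauses of server 2 together with both $D_{y^0}$ and $D_{y^1}$ are unsatisfiable. So an $\alpha$-approximation is within $G$ of $p(D_{y^\beta})$ and not of $p(D_{y^{\bar\beta}})$, which reveals $\beta$.

Anyone who receives the message of server 1 can simulate the other parties for any requested pair. By Fact 3, this message has $\Omega(2^{\mu\rho})=b^{\Omega(u)}$ bits. ∎
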